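\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}

\title{Perfect validity and decay in conformal change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The conformal CUSUM procedure is perfectly valid:
  on any IID data, its canonical martingale has the distribution
  that the likelihood ratio martingale has before the change.
  We find the cost of this property over horizons proportional to the changepoint $N$.
  For any two distinct distributions with finite Kullback--Leibler divergences in both directions,
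  we characterize the absolutely continuous limiting paths
  of the logarithm of a perfectly valid process after the change.
  Every such process, conformal or not, has a negative expected log-gain between times $N$ and $5N$,
  and $5$ cannot be replaced by $4.3$.
  For attainable thresholds exponential in $N$,
  its CUSUM delay can be arbitrarily close to optimal at any one threshold, but not at two.
  If the likelihood ratio takes finitely many values,
  the canonical martingale is asymptotically optimal
  among perfectly valid conformal test martingales using the same p-values
  exactly when the number of values is two.
\end{abstract}

\section{Introduction}

Page's CUSUM procedure \cite{Page} raises an alarm
when the likelihood ratio martingale (LRM) of a post-change distribution $Q_1$
to a pre-change distribution $Q_0$ has risen far enough above its running minimum.
Its conformal version \cite{Volkhonskiy}, \cite[Chap.~8]{ALRW}
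uses a conformal test martingale (CTM) instead,
and so controls false alarms on all IID data.

Vovk, Nouretdinov, and Gammerman \cite{VNG} constructed a CTM,
which they call canonical asymptotically optimal (CAO),
with a much stronger property, \emph{perfect validity}.
On any IID data it is distributed exactly as the LRM is under $Q_0$.
Therefore, all thresholds computed for the standard procedure can be reused.
They also showed, in the Bernoulli case, that after a change at time $N$
the CAO CTM keeps up with the LRM for about $\sqrt N$ steps.
Over longer stretches it falls behind in their experiments.
They call this \emph{decay} and point out that no test of the IID assumption can escape it.

This leaves open how much decay is unavoidable
and whether perfect validity adds to it.
For tests that are merely valid,
the limit is the generalized Jensen--Shannon divergence
familiar from two-sample problems \cite{Hajek,Gutman};
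betting functions that adjust to decay were used in the binary case in \cite{VovkBinary}.
Recently Bhattacharyya and Ramdas \cite{BR} analysed conformal p-values after a change
and constructed conformal detectors with first-order minimax delay,
in a regime where decay does not affect the leading term.
Impossibility results for early changes are given in \cite{BR,SR}.
These results treat validity as a bound on errors.
As far as we know, the cost of prescribing the whole distribution of the process has not been determined.

In this paper we determine it, to first order, over horizons proportional to $N$.
We assume only that $Q_0\ne Q_1$ and that both Kullback--Leibler divergences between them are finite.
After $tN$ post-change steps the data contain $ND(t)$ nats of evidence against the IID assumption,
$D$ being the divergence just mentioned.
We show that a perfectly valid process can make its log-gain close to $Nx(t)$,
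for an absolutely continuous $x$ on a bounded interval,
if and only if
\[
  \int_0^t I(x'(s))\dd s\le D(t)\quad\text{for all $t$},
\]
where $I$ is the Cram\'er function of the log-likelihood ratio under $Q_0$.
Necessity is a change of measure.
Sufficiency needs a process that saves evidence and spends it later,
does not know $N$, and still has exactly the right distribution on all IID data.

One consequence is that perfect validity turns decay into loss.
An unconstrained CTM can keep growing over any horizon proportional to $N$,
whereas a perfectly valid process has given back all its gains by time $5N$,
both in expected logarithm and with probability tending to one.

Section~\ref{sec:definitions} contains the definitions.
The bound on growth is proved in Sect.~\ref{sec:decay},
and the attainable paths are described in Sect.~\ref{sec:paths}.
We apply these results to detection delays in Sect.~\ref{sec:CUSUM}
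and to the optimality of the CAO CTM in Sect.~\ref{sec:CAO}.
Explicit formulas for the Bernoulli case are given in Sect.~\ref{sec:Bernoulli},
and open problems in Sect.~\ref{sec:conclusion}.
The longer proofs are in the appendices.

Following \cite{VNG}, we say ``under randomness'' to mean ``under $Q^\infty$ for every $Q$''.

\section{Perfectly valid processes and conformal test martingales}
\label{sec:definitions}

Let $Q_0\ne Q_1$ be probability measures on a measurable space.
Throughout the paper we assume
\[
  K_0:=\KL(Q_0\|Q_1)<\infty,\qquad K_1:=\KL(Q_1\|Q_0)<\infty.
\]
The likelihood ratio $L:=\mathrm{d}Q_1/\mathrm{d}Q_0$ can then be taken positive and finite.
Let $\nu$ be its distribution under $Q_0$; it has mean $1$.
Statements about the values of $L$ ignore null sets.
The observations are $z_1,z_2,\dots$, and $L_n:=L(z_n)$.

A \emph{process} is a sequence $S_0=1,S_1,S_2,\dots$ of positive random variables
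in which $S_n$ is a function of $z_1,\dots,z_n$
and of random numbers independent of the observations.
It is \emph{perfectly valid} if, under randomness,
its increments $X_n:=S_n/S_{n-1}$ are independent with distribution $\nu$.
Such a process is a martingale in its own filtration under randomness.

The conformal p-values are
\begin{equation}\label{eq:p}
  p_n:=\frac{|\{i\le n:L_i>L_n\}|+\tau_n|\{i\le n:L_i=L_n\}|}{n},
\end{equation}
where the $\tau_n$ are independent uniform random numbers in $[0,1]$.
Under randomness the $p_n$ are independent and uniform \cite[Theorem~11.1]{ALRW}.
By a \emph{CTM} we mean a process in which $X_n$ is a function of $p_1,\dots,p_n$
that integrates to $1$ over $p_n$.
Thus our CTMs always use $L$ as their nonconformity measure.
The \emph{CAO CTM} has $X_n=f(p_n)$,
where $f$ is the nonincreasing left-continuous function
that maps the uniform distribution to $\nu$.
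It is perfectly valid \cite[Proposition~1]{VNG}.

Under $\P_N$ (with expectation $\E_N$) the observations are independent,
the first $N$ come from $Q_0$, and the rest come from $Q_1$.
Limits in probability and $o_P$ refer to $\P_N$ as $N\to\infty$.
A process \emph{follows} a path $x:[0,T]\to\R$ if
\[
  \sup_{t\in[0,T]}
  \left|\frac1N\ln\frac{S_{N+\lfloor tN\rfloor}}{S_N}-x(t)\right|\to0
  \quad\text{in probability}.
\]
The same process must work for all $N$.
For example, the LRM $L_1\cdots L_n$ follows $K_1t$.

Our results involve two functions. The first is
\[
  I(v):=\sup_{\lambda\in\R}\bigl(\lambda v-\psi(\lambda)\bigr),
  \qquad
  \psi(\lambda):=\ln\int y^\lambda\,\nu(\mathrm{d}y).
\]
It is nonnegative, convex, and lower semicontinuous.
On $[0,1]$ the function $\psi$ is finite and strictly convex;
it vanishes at $0$ and $1$, where its one-sided derivatives are $-K_0$ and $K_1$.
Hence for $v\in[-K_0,K_1]$ the supremum is attained at some $\lambda\in[0,1]$,
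and on this interval $I$ increases strictly and continuously from $0$ to $K_1$.

For the second function, put $M_t:=(Q_0+tQ_1)/(1+t)$ and
\begin{align*}
  D(t)&:=\KL(Q_0\|M_t)+t\KL(Q_1\|M_t)=\int\phi_t\dd\nu,\\
  \phi_t(y)&:=ty\ln y-(1+ty)\ln\frac{1+ty}{1+t}.
\end{align*}
Differentiation gives $D'(t)=\KL(Q_1\|M_t)$,
which decreases strictly from $K_1$ to $0$.
So $D$ is strictly increasing and strictly concave, with $D(0)=0$.
Its limit at infinity is $K_0$, because
$\KL(Q_0\|M_t)\le D(t)=\min_Q(\KL(Q_0\|Q)+t\KL(Q_1\|Q))\le K_0$.

\section{Unavoidable decay}
\label{sec:decay}

The following lemma is the change of measure used in the theory of Bahadur efficiency \cite{Raghavachari}.

\begin{lemma}\label{lem:budget}
  Fix $t>0$.
  Let $W_N>0$ depend on the first $N+\lfloor tN\rfloor$ observations and on random numbers,
  and let its mean under $M_t^\infty$ be at most $1$.
  Then $\ln W_N\le ND(t)+o_P(N)$.
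  If $tN$ is an integer, $\E_N\ln W_N\le ND(t)$.
\end{lemma}

\begin{proof}
  Let $\Lambda$ be the likelihood ratio of $\P_N$ to $M_t^\infty$ for these observations.
  Then $\E_N(W_N/\Lambda)\le1$.
  By the law of large numbers $N^{-1}\ln\Lambda\to D(t)$,
  and $\E_N\ln\Lambda=ND(t)$ when $tN$ is an integer.
  Apply Markov's and Jensen's inequalities, respectively.
\end{proof}

For $t>0$ let $v\in(-K_0,K_1)$ solve $I(v)=D(t)/t$, and define the \emph{frontier}
\begin{equation}\label{eq:frontier}
  x^*(t):=tv=\min_{\lambda\in(0,1]}\frac{D(t)+t\psi(\lambda)}{\lambda}.
\end{equation}
Let $H^2:=\int(1-\sqrt y)^2\,\nu(\mathrm{d}y)\in(0,2)$
be the squared Hellinger distance between $Q_0$ and $Q_1$.

\begin{theorem}\label{thm:decay}
  For every perfectly valid process and all $N,n\ge1$,
  \begin{equation}\label{eq:decay}
    \E_N\ln\frac{S_{N+n}}{S_N}
    \le Nx^*(n/N)
    <H^2\left(2\sqrt{Nn}-n\right).
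  \end{equation}
  Moreover, $\ln(S_{N+\lfloor tN\rfloor}/S_N)\le Nx^*(t)+o_P(N)$ for each $t>0$.
\end{theorem}

\noindent
The right-hand side of \eqref{eq:decay} never exceeds $H^2N$,
and it is nonpositive for $n\ge4N$.

\begin{proof}
  By perfect validity, $(S_{N+n}/S_N)^\lambda e^{-n\psi(\lambda)}$ has mean $1$ under randomness.
  Lemma~\ref{lem:budget} and \eqref{eq:frontier} give both bounds involving $x^*$.

  For the last inequality in \eqref{eq:decay} we compare second derivatives,
  a standard device for $f$-divergences (see, e.g., \cite{SV}).
  Both $\phi_t(y)$ and $\sqrt t\,(1-\sqrt y)^2$ vanish at $y=1$ together with their derivatives, and
  \[
    \phi_t''(y)=\frac{t}{y(1+ty)}\le\frac{\sqrt t}{2y^{3/2}}
    =\frac{\mathrm{d}^2}{\mathrm{d}y^2}\sqrt t\,(1-\sqrt y)^2.
  \]
  Hence $D(t)\le\sqrt t\,H^2$.
  Also $\psi(1/2)=\ln(1-H^2/2)<-H^2/2$.
  Taking $\lambda=1/2$ in \eqref{eq:frontier} gives $x^*(t)<H^2(2\sqrt t-t)$.
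\end{proof}

\section{Attainable paths}
\label{sec:paths}

Our main result shows that the change of measure in Lemma~\ref{lem:budget} is the only obstacle.

\begin{theorem}\label{thm:paths}
  Let $x:[0,T]\to\R$ be absolutely continuous with $x(0)=0$.
  Some perfectly valid process follows $x$ if and only if
  \begin{equation}\label{eq:condition}
    \int_0^t I(x'(s))\dd s\le D(t)\quad\text{for all $t\in[0,T]$}.
  \end{equation}
  In that case, for any $\epsilon\in(0,1)$,
  the process can be chosen to depend only on the p-values \eqref{eq:p}
  and to have two further properties:
  \begin{enumerate}
  \item[(i)] under randomness it coincides with the CAO CTM forever
    with probability at least $1-\epsilon$;
  \item[(ii)] with $\P_N$-probability tending to $1$,
    its increments equal those of the CAO CTM at all steps $n\in(N,N+N^{2/3}]$.
  \end{enumerate}
  If perfect validity is not required, some CTM follows $D$ on $[0,T]$.
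\end{theorem}

The proof is in Appendix~\ref{app:paths}.
By (ii), the new process retains the efficiency of the CAO CTM on the scale $\sqrt N$ studied in \cite{VNG}.
The last statement, a sequential counterpart of \cite{Hajek}, is included as a benchmark.
By Lemma~\ref{lem:budget}, no process that is a martingale under randomness follows a path exceeding $D$.

The left-hand side of \eqref{eq:condition} is the rate function
in Mogulskii's theorem \cite[Sect.~5.1]{DZ}.
It can be read as a price in evidence.
A rise at the speed $K_1$ of the LRM costs one nat per nat gained, and a slower rise costs more.
Even staying level costs $I(0)>0$ per step, which is the Chernoff information between $Q_0$ and $Q_1$.
Meanwhile new evidence arrives at the rate $D'(t)$, which tends to zero.

\begin{corollary}\label{cor:frontier}
  For each $t>0$ there is a perfectly valid process for which
  $N^{-1}\ln(S_{N+\lfloor tN\rfloor}/S_N)\to x^*(t)$ in probability.
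  We have $x^*(t)>0$ exactly when $t<t_\dagger$,
  where $t_\dagger$ is the positive root of $D(t)=tI(0)$.
  For every pair $(Q_0,Q_1)$ we have $t_\dagger<4$,
  and for some Bernoulli pairs $t_\dagger>3.3$.
\end{corollary}

\begin{proof}
  The straight line from $(0,0)$ to $(t,x^*(t))$ satisfies \eqref{eq:condition},
  since $sD(t)/t\le D(s)$ for $s\le t$ by concavity.
  The second claim holds because $D(t)/t$ decreases strictly from $K_1$ to $0$,
  and $t_\dagger<4$ follows from \eqref{eq:decay}.
  For Bernoulli distributions with parameters $\theta$ (pre-change) and $\theta/5$ (post-change),
  as $\theta\to0$,
  \[
    \frac{D(3.3)}{\theta}\to\phi_{3.3}(1/5)>0.517,
    \qquad
    \frac{I(0)}{\theta}\to\max_{\lambda\in[0,1]}\left(1-\tfrac45\lambda-5^{-\lambda}\right)<0.156,
  \]
  and $3.3\times0.156<0.517$.
\end{proof}

In the Bernoulli case the log-increments are bounded, so the convergence also holds in mean.
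Therefore the expected log-gain can still be positive at time $4.3N$.

The next lemma is the step of the construction that secures exact validity.
We would like to output some variables $Y_i$ that have the wrong distribution.
We do so only while a reserve $W$ of unspent evidence is large.
Under randomness, an observer who sees only the outputs
then always considers it unlikely that we are doing so,
however unusual those outputs are.
This leaves room to compensate on the complementary event
by drawing from a residual distribution, as in maximal coupling.

\begin{lemma}\label{lem:steering}
  Let $(p_i,\xi_i)$, $i=1,\dots,n$, be independent and uniform on $[0,1]^2$, and let $A>1$.
  Let $Y_i$ be a function of $(p_i,\xi_i)$
  whose conditional density with respect to $\nu$ given $p_i=p$ is $k_i(y\mid p)\le A$,
  with $k_i\equiv1$ for $i\le n_0$.
  For positive probability densities $e_i$ on $[0,1]$ put
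  \[
    r_i(y):=\int_0^1e_i(p)k_i(y\mid p)\dd p,
    \qquad
    W_j:=\prod_{i=1}^j\frac{e_i(p_i)}{r_i(Y_i)}.
  \]
  Call step $i$ \emph{active} if $W_j\ge A$ for all $j$ with $n_0\le j<i$.
  Then there are functions $X_i$ of $(p_j,\xi_j)_{j\le i}$
  that are independent with distribution $\nu$ and satisfy $X_i=Y_i$ at all active steps.
  If $\E Y_i=1$ for all $i$, then also $\E(X_i\mid(p_j,\xi_j)_{j<i})=1$.
\end{lemma}

\begin{proof}
  Set $X_i:=Y_i$ for $i\le n_0$.
  Suppose $X_1,\dots,X_j$ have been constructed for some $j\ge n_0$.
  If step $j+1$ is active, so are all earlier steps, and $W_j\ge A$.
  Hence, for every Borel set $\Gamma$,
  \[
    \P\bigl(\text{$j+1$ is active},\,(X_1,\dots,X_j)\in\Gamma\bigr)
    \le\frac1A\,\E\bigl(W_j1_{\{(Y_1,\dots,Y_j)\in\Gamma\}}\bigr)
    \le\frac{\nu^j(\Gamma)}{A},
  \]
  where the last inequality is obtained by integrating out $p_1,\dots,p_j$.
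  So $w:=\P(\text{$j+1$ is active}\mid X_1,\dots,X_j)$ has a version bounded by $1/A$.

  Put $\bar k(y):=\int_0^1k_{j+1}(y\mid p)\dd p\le A$.
  If step $j+1$ is active, set $X_{j+1}:=Y_{j+1}$.
  Otherwise use $\xi_{j+1}$ to draw $X_{j+1}$
  from the probability density $(1-w\bar k)/(1-w)$ with respect to $\nu$.
  Since $(p_{j+1},\xi_{j+1})$ is independent of the past,
  the density of $X_{j+1}$ given $X_1,\dots,X_j$ is $w\bar k+(1-w\bar k)=1$.
  If $\E Y_{j+1}=1$, both distributions used at this step have mean $1$.
\end{proof}

\section{Efficiency: Detection delays}
\label{sec:CUSUM}

The CUSUM procedure based on $S$ with threshold $c$ raises its first alarm
at the least $n$ for which $S_n\ge c\min(S_0,\dots,S_{n-1})$.
Decay matters when $\ln c$ is comparable with $N$,
so we take $c=e^{hN}$ with $h\in(0,K_0)$.
Let $\Delta_h:=(n-N)/N$ be the relative delay of the first alarm,
and let $t_h:=D^{-1}(h)$.

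\begin{theorem}\label{thm:CUSUM}
  \begin{enumerate}
  \item[(a)] For every process that is a martingale under randomness,
    every $h\in(0,K_0)$, and every $\epsilon>0$, we have $\P_N(\Delta_h\le t_h-\epsilon)\to0$.
  \item[(b)] For every $h\in(0,K_0)$ and $\epsilon>0$,
    some perfectly valid process satisfies $\P_N(\Delta_h\le t_h+\epsilon)\to1$.
  \item[(c)] For any $0<h_1<h_2<K_0$ there is $\epsilon>0$ such that every perfectly valid process satisfies
    \[
      \P_N\bigl(\Delta_{h_1}\le t_{h_1}+\epsilon\text{ and }\Delta_{h_2}\le t_{h_2}+\epsilon\bigr)\to0.
    \]
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:efficiency}.
The process in (b) keeps falling after the change, saving its evidence,
and then rises at the full speed $K_1$.
Part (c) is due to perfect validity alone:
a CTM that follows $D$ on $[0,T]$ has $\Delta_h\to t_h$ for all $h<D(T)$.

\section{Efficiency: The CAO CTM}
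\label{sec:CAO}

Put $R(u):=\int_0^uf$ and $G_s(u):=(u+sR(u))/(1+s)$.
Let $g_s$ be the density of $G_s(U)$ when $U$ has density $f$. Then
\begin{equation}\label{eq:g}
  g_s(G_s(u))=\frac{(1+s)f(u)}{1+sf(u)},
  \qquad
  \int_0^1g_s\ln g_s=D'(s).
\end{equation}
In Appendix~\ref{app:p} we check that $g_s$ describes the p-values near time $(1+s)N$
and that the CAO CTM follows
\[
  x^\circ(t):=\int_0^tv^\circ(s)\dd s,
  \qquad
  v^\circ(s):=\int_0^1g_s\ln f.
\]
As $s$ grows, $G_s(U)$ increases from $U$ towards the uniform variable $R(U)$.
So $v^\circ$ is nonincreasing and takes values in $[-K_0,K_1]$.

Since $x^\circ$ is concave, its largest rise starts at $0$,
and by Theorem~\ref{thm:decay} this rise is below $H^2$.
Thus, over horizons proportional to $N$,
the CAO CTM cannot reach thresholds with $h\ge H^2$,
whereas Theorem~\ref{thm:CUSUM}(b) covers every $h<K_0$.
For a Gaussian shift by $\mu$ standard deviations, $H^2<2$ and $K_0=\mu^2/2$.
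The next theorem is about improvements that need no tuning to a threshold.

\begin{theorem}\label{thm:CAO}
  Fix $T>0$.
  \begin{enumerate}
  \item[(a)] If $L$ takes finitely many values or is unbounded,
    some perfectly valid process follows a path $x$ with $x'(s)>v^\circ(s)$ for all $s\in(0,T]$.
  \item[(b)] If $L$ takes two values, every perfectly valid CTM satisfies, for $0\le s\le t\le T$,
    \[
      \ln\frac{S_{N+\lfloor tN\rfloor}}{S_{N+\lfloor sN\rfloor}}
      \le N\bigl(x^\circ(t)-x^\circ(s)\bigr)+o_P(N).
    \]
  \item[(c)] If $L$ takes finitely many values, and at least three,
    then for each $t_0\in(0,T]$ some perfectly valid CTM follows a path $x$
    for which $x-x^\circ$ is nondecreasing and positive at $t_0$.
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:efficiency}.
In the Bernoulli case, therefore, the CAO CTM can be outgrown at all times $s\in(0,T]$
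without giving up perfect validity,
but only by a process that is not a martingale in the filtration of the p-values.

\section{Computing the paths in the Bernoulli case}
\label{sec:Bernoulli}

Let the parameters be $0<\theta_0<\theta_1<1$, and put
\[
  B:=\ln\frac{\theta_1(1-\theta_0)}{\theta_0(1-\theta_1)},
  \qquad
  \chi^2:=\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}.
\]
A process whose increment takes its larger value with frequency $\pi$
has slope $K_1-B(\theta_1-\pi)$.
The value of $I$ at this slope is the divergence of Bernoulli$(\pi)$ from $Q_0$.
By \eqref{eq:g}, the CAO CTM has $\pi=\theta_0\theta_1(1+s)/(\theta_0+s\theta_1)$.

The first experiment in \cite{VNG} has $\theta_0=0.5$, $\theta_1=0.6$, $N=1000$, and $t=1$.
For these values the formulas give the following log-gains:
\begin{center}
  \begin{tabular}{llr}
    LRM & $NK_1$ & $20.1$\\
    best CTM, perfect validity not required & $ND(1)$ & $10.1$\\
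    best perfectly valid process & $Nx^*(1)$ & $8.4$\\
    best perfectly valid CTM (the CAO CTM) & $Nx^\circ(1)$ & $6.2$
  \end{tabular}
\end{center}
The last three are first-order values.
The two middle ones are also upper bounds on the expected log-gain for this finite $N$.

For small changes, $\theta_1\to\theta_0$, Taylor expansion gives
\[
  \frac{D(t)}{\chi^2}\to\frac{t}{2(1+t)},
  \qquad
  \frac{x^*(t)}{\chi^2}\to\frac{t}{\sqrt{1+t}}-\frac t2,
  \qquad
  \frac{x^\circ(t)}{\chi^2}\to\ln(1+t)-\frac t2.
\]
The suprema of these limits over $t$ are $0.5$, about $0.209$, and about $0.193$.
So for small changes the shortfall in the peak gain of the CAO CTM
is almost entirely the cost of perfect validity.

For a fixed change and $t\to0$, we use $D''(0)=-\chi^2$ and $I'(K_1)=1$ to obtain
\begin{equation}\label{eq:lag}
  K_1t-x^*(t)\sim\frac{\chi^2}{2}t^2,
  \qquad
  K_1t-x^\circ(t)\sim\frac{B}{1-e^{-B}}\,\frac{\chi^2}{2}t^2.
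\end{equation}
The efficiency bound in \cite[Theorem~5]{VNG} contains a term of order $n^2/N$,
where $n$ is the number of post-change steps.
For $n$ a small multiple of $N$, \eqref{eq:lag} gives the best coefficients of this term
for perfectly valid processes and for perfectly valid CTMs.

\begin{remark}
  In the December 2024 version of \cite{VNG} that coefficient is $5B/2$.
  This cannot hold for all parameters:
  for $\theta_0=0.1$ and $\theta_1=0.9$ the second coefficient in \eqref{eq:lag} is $3.6B$.
  The bound used there for the probability of an ``anomalous'' step
  needs an extra factor $\max L$, since the new observation comes from $Q_1$.
  The conclusion drawn there for $n$ of order $\sqrt N$ is unaffected.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have described the first-order behaviour available to perfectly valid processes after a change
and separated three sources of decay.
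The gap between $K_1t$ and $D(t)$ is the cost of validity under randomness.
The gap between $D(t)$ and $x^*(t)$ is the cost of perfect validity.
In the Bernoulli case, the gap between $x^*(t)$ and $x^\circ(t)$ is the further cost of being a CTM.

Several questions remain.
\begin{itemize}
\item
  The supremum of $t_\dagger$ over all pairs $(Q_0,Q_1)$ lies in $(3.3,4]$.
  What is its value?
\item
  Our construction is asymptotic,
  and the probability $w$ in Lemma~\ref{lem:steering} may be hard to compute.
  Is there a practical version that improves on the CAO CTM for moderate $N$?
\item
  Theorem~\ref{thm:CAO}(b) is about the p-values \eqref{eq:p}.
  Can nonconformity measures that depend on the whole bag of observations do better?
\item
  What is the best compromise between the thresholds in Theorem~\ref{thm:CUSUM}(c)?
\end{itemize}

\appendix

\section{Conformal p-values after the changepoint}
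\label{app:p}

Results of the following kind are known (cf.\ \cite{VovkBinary,BR}).
We prove the form that we need.

\begin{lemma}\label{lem:p}
  \begin{enumerate}
  \item[(a)] Let $\varphi$ be bounded, measurable, and almost everywhere continuous on $[0,T]\times[0,1]$.
    Let $\sigma\ge N$ be a random integer with $\sigma/N\to1$ in probability.
    Then, in probability and uniformly in $t\in[0,T]$,
    \[
      \frac1\sigma\sum_{1\le i\le t\sigma}\varphi(i/\sigma,p_{\sigma+i})
      \to\int_0^t\!\!\int_0^1\varphi(s,p)g_s(p)\dd p\dd s.
    \]
    This remains true if each $p_n$ is moved by at most $1/n$.
  \item[(b)] The distributions of $\ln f(p_n)$ under $\P_N$, $n>N\ge1$, are uniformly integrable.
  \item[(c)] If $m=o(N)$, then $\max_{N<n\le N+m}\E_N|\ln f(p_n)-\ln L_n|\to0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Put $U_n:=Q_0(L>L_n)+\tau_nQ_0(L=L_n)$.
  If $z_n\sim Q_0$, then $U_n$ is uniform and $f(U_n)=L_n$ a.s.
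  Therefore the post-change $U_n$ are independent with density $f$.
  Also $R(U_n)=Q_1(L>L_n)+\tau_nQ_1(L=L_n)$, and so
  \[
    G_s(U_n)=M_s(L>L_n)+\tau_nM_s(L=L_n).
  \]
  Compare this with \eqref{eq:p}.
  The Glivenko--Cantelli theorem, applied separately to the scores before and after the change, gives
  \begin{equation}\label{eq:GC}
    \max_{1\le i\le(T+1)N}\bigl|p_{N+i}-G_{i/N}(U_{N+i})\bigr|\to0
    \quad\text{in probability}.
  \end{equation}
  By the law of large numbers,
  the measure with mass $1/N$ at each point $(i/N,G_{i/N}(U_{N+i}))$, $i\le TN$,
  converges weakly in probability to $g_s(p)\dd p\dd s$.
  This limit is unchanged if we move the points by $o_P(1)$,
  add or remove $o_P(N)$ of them, and multiply the masses by $1+o_P(1)$.
  This proves (a) for each $t$.
  Uniformity in $t$ follows because $\varphi$ is bounded.

  For (b), note that $p_n$ is nondecreasing in each of $L_1,\dots,L_{n-1}$,
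  and that $L$ is stochastically larger under $Q_1$ than under $Q_0$.
  If all earlier observations came from $Q_1$, then $p_n$ would be uniform.
  If they all came from $Q_0$, then $\{p_n\le u\}$ would be a randomized test of $z_n\sim Q_0$ of size $u$,
  whose power is at most $R(u)$ by the Neyman--Pearson lemma.
  Thus $u\le\P_N(p_n\le u)\le R(u)$.
  It follows that $\ln f(p_n)$ lies stochastically between $\ln L$ under $Q_0$ and $\ln L$ under $Q_1$,
  and both are integrable.

  Part (c) follows from (b), \eqref{eq:GC}, the bound $|G_s(u)-u|\le s$,
  and the continuity of $f$ almost everywhere.
\end{proof}

Applying (a) with $\sigma=N$ to truncations of $\ln f$,
and removing the truncation by (b),
we see that the CAO CTM follows $x^\circ$.

\section{Proof of Theorem~\ref{thm:paths}}
\label{app:paths}

\subsection*{Necessity}

Suppose a perfectly valid $S$ follows $x$.
Take $0=t_0<\dots<t_k=t$, put $n_j:=N+\lfloor t_jN\rfloor$,
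and choose $\lambda_j$ with $\psi(\lambda_j)<\infty$.
The product
\[
  \prod_{j=1}^k\left(S_{n_j}/S_{n_{j-1}}\right)^{\lambda_j}e^{-(n_j-n_{j-1})\psi(\lambda_j)}
\]
has mean $1$ under randomness.
Applying Lemma~\ref{lem:budget} and then taking the supremum over the $\lambda_j$, we get
\[
  \sum_{j=1}^k(t_j-t_{j-1})\,I\!\left(\frac{x(t_j)-x(t_{j-1})}{t_j-t_{j-1}}\right)\le D(t).
\]
Along dyadic partitions the difference quotients converge to $x'$ almost everywhere.
Lower semicontinuity of $I$ and Fatou's lemma give \eqref{eq:condition}.

\subsection*{Plans}

A \emph{rule} is a conditional probability density $k(y\mid p)$ with respect to $\nu$ with two properties.
First, it is constant in $p$ on each of finitely many nondegenerate intervals partitioning $[0,1]$.
Second, for some $A>1$, both $y$ and $k(y\mid p)$ lie in $[1/A,A]$ whenever $k(y\mid p)>0$.
The rule is \emph{fair} if $\iint y\,k(y\mid p)\,\nu(\mathrm{d}y)\dd p=1$.

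A \emph{plan} assigns a rule $k_s$ to each $s\in[0,T]$
and is piecewise constant with finitely many pieces.
Let $\rho_s$ be the distribution with $\nu$-density $\int_0^1k_s(\cdot\mid p)g_s(p)\dd p$.
The \emph{path} and the \emph{cost} of the plan are, respectively, the functions
\[
  t\mapsto\int_0^t\!\!\int\ln y\,\rho_s(\mathrm{d}y)\dd s,
  \qquad
  t\mapsto\int_0^t\KL(\rho_s\|\nu)\dd s.
\]

\begin{proposition}\label{prop:plans}
  Let $x:[0,T]\to\R$ be continuous.
  Suppose that for every $\eta>0$ there is a plan
  whose path is uniformly within $\eta$ of $x$ and whose cost is everywhere at most $D+\eta$.
  Then $x$ is followed by a perfectly valid process that depends only on the p-values
  and satisfies (i) and (ii) of Theorem~\ref{thm:paths}.
  If the plans use only fair rules, this process is a CTM.
\end{proposition}

\begin{proof}
  \emph{Step 1: random numbers.}
  Given the observations, the fractional part of $np_n$ is uniform and independent of its integer part.
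  Split its binary digits into two independent uniform variables $\tau'_n$ and $\xi_n$,
  and put $p'_n:=(\lfloor np_n\rfloor+\tau'_n)/n$.
  Then $|p'_n-p_n|\le1/n$.
  For any distribution of the observations,
  the $\xi_n$ are independent, uniform, and independent of the sequence $(p'_n)$.
  Under randomness the pairs $(p'_n,\xi_n)$ are independent and uniform on $[0,1]^2$.

  \emph{Step 2: locating the change.}
  Time is divided into ordinary steps and episodes.
  At an ordinary step $X_n:=f(p_n)$.
  Put $m_n:=\lceil n^{2/3}\rceil$.
  A \emph{trigger} occurs at time $n$ if no episode is scheduled or running,
  the last $m_n$ steps were ordinary,
  and the product of their increments is at least $2n^2/\epsilon$.
  We then make $m_n$ more ordinary steps and put $\sigma:=n+m_n$.
  The steps $\sigma+1,\dots,\sigma+\lfloor T\sigma\rfloor$ form an episode.
  These times do not depend on what is output during episodes.

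  Under randomness a trigger at time $n$ has probability at most $\epsilon/(2n^2)$
  by Markov's inequality. This gives (i).
  An episode triggered at time $n$ ends by time $2(1+T)n$.
  Since $\P_N$ agrees with $Q_0^\infty$ up to time $N$,
  the $\P_N$-probability that an episode is scheduled or running at time $N$ is $O(1/N)$.

  For $n=N+2m_N$ and large $N$, the last $m_n$ steps are all post-change.
  The average of $\ln f(p_i)$ over them tends to $K_1>0$ in probability, by Lemma~\ref{lem:p}(c).
  So with probability tending to $1$ there is a trigger in $(N,N+2m_N]$,
  and the first episode after the change has
  \begin{equation}\label{eq:sigma}
    N+N^{2/3}\le\sigma\le N+4N^{2/3}.
  \end{equation}
  This gives (ii).
  By Lemma~\ref{lem:p}(b), $\sum_{N<n\le\sigma}|\ln X_n|=o_P(N)$.

  \emph{Step 3: the design of an episode.}
  Fix a small $\eta>0$ and a corresponding plan.
  Postpone the plan by $\delta:=3\eta/D'(T)$ and use $k_s\equiv1$ for $s\le\delta$.
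  The distributions $\rho_s$ depend on $g_s$ as well as on $k_s$,
  so we specify the postponement in two cases, which are the only ones used below.\footnote{%
    Formally, the proposition is asserted for these two classes of plans.
    They cover its applications to Theorems~\ref{thm:paths} and~\ref{thm:CAO}.}
  \begin{itemize}
  \item[(A)] The rules do not depend on $p$.
    We shift the plan to the right by $\delta$.
    For $t\ge\delta$ the new cost is at most $D(t-\delta)+\eta\le D(t)-2\eta$.
  \item[(B)] A single plan has path $x$ and cost at most $D$,
    and its cost is positive for all $t>0$.
    We leave the plan unchanged on $(\delta,T]$.
    For $t\ge\delta$ the cost drops by its old value at $\delta$.
  \end{itemize}
  In both cases the new path $x_\eta$ tends to $x$ uniformly as $\eta\to0$,
  and for some $\gamma>0$ the new cost is at most $D-2\gamma$ on $[\delta,T]$.
  From now on $k_s$ and $\rho_s$ refer to the modified plan.

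  Choose a positive continuous function $e_s(p)$ on $[0,T]\times[0,1]$,
  a probability density in $p$ for each $s$, such that
  \begin{equation}\label{eq:e}
    \int_0^T\!\!\int_0^1g_s\ln\frac{g_s}{e_s}\dd p\dd s\le\gamma.
  \end{equation}
  Such a function exists.
  Indeed, $\iint g\ln g=D(T)$ is the supremum of $\iint(g\varphi-\exp\varphi+1)$ over continuous $\varphi$,
  and normalizing $\exp\varphi$ for each $s$ can only increase this expression.

  In an episode starting after time $\sigma$,
  apply Lemma~\ref{lem:steering} to the pairs $(p'_{\sigma+i},\xi_{\sigma+i})$,
  with $k_{i/\sigma}$ and $e_{i/\sigma}$ at step $i$,
  $n_0:=\lfloor\delta\sigma\rfloor$, and a constant $A$ that serves for all rules of the plan.
  Use the variables that it produces as the increments of $S$.

  Under randomness, episodes start at stopping times of an IID sequence.
  So the increments in an episode are IID with distribution $\nu$ given everything before it.
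  Each ordinary increment also has distribution $\nu$ given the past.
  Hence $S$ is perfectly valid, even if the design depends on $\sigma$.
  If the rules are fair, the last statement of Lemma~\ref{lem:steering} shows that $S$ is a CTM.

  \emph{Step 4: all steps are active after a change.}
  Consider the episode in \eqref{eq:sigma} under $\P_N$.
  Given the past up to $\sigma$ and the whole sequence $(p'_n)$, the $Y_i$ are independent.
  For $i\le n_0$ they have distribution $\nu$, and $r_i=1$.
  For $i>n_0$ the variables $\ln Y_i$ and $\ln r_i(Y_i)$ are uniformly bounded,
  and their conditional means are piecewise continuous functions of $(i/\sigma,p'_{\sigma+i})$.
  Write $r_s(y):=\int_0^1e_s(p)k_s(y\mid p)\dd p$.
  By the law of large numbers and Lemma~\ref{lem:p}(a),
  in probability and uniformly in $t\in[0,T]$,
  \begin{align*}
    \frac1\sigma\sum_{i\le t\sigma}\ln Y_i&\to x_\eta(t),\\
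    \frac1\sigma\ln W_{\lfloor t\sigma\rfloor}
    &\to\int_0^t\!\!\int_0^1g_s\ln e_s\dd p\dd s-\int_0^t\!\!\int\ln r_s\dd\rho_s\dd s.
  \end{align*}
  In the second limit, the first term is at least $D(t)-\gamma$ by \eqref{eq:g} and \eqref{eq:e}.
  Since $r_s$ is a probability density with respect to $\nu$,
  we have $\int\ln r_s\dd\rho_s\le\KL(\rho_s\|\nu)$.
  So the limit is at least $\gamma$ for $t\ge\delta$.
  With probability tending to $1$, therefore, all steps of the episode are active
  and its increments are the $Y_i$.
  Together with Step~2, this shows that $S$ follows $x_\eta$.

  \emph{Step 5: letting $\eta\to0$.}
  Take designs with $\eta_j\to0$.
  Choose $N_j$ with $N_{j+1}\ge2N_j$ so that, for all $N\ge N_j/2$,
  the $j$th design, run in the episode \eqref{eq:sigma},
  makes the rescaled log-gain deviate from $x_{\eta_j}$ by more than $1/j$
  with $\P_N$-probability at most $1/j$.
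  Use design $j$ when $N_j\le\sigma<N_{j+1}$, and the first design when $\sigma<N_1$.
  For $\sigma\in[N,2N]$ at most two values of $j$ are possible.
  Both tend to infinity with $N$ and satisfy $N\ge N_j/2$.
  The resulting process follows $x$.
\end{proof}

\subsection*{Sufficiency}

Let $x$ satisfy \eqref{eq:condition}. We construct plans of type (A).
Let $J$ be the interior of the convex hull of the support of $\ln L$.
We have $-K_0\in J$, $I(-K_0)=0$, and $I=\infty$ outside the closure of $J$.
Replace $x(t)$ by $(1-\beta)x(t)-\beta K_0t$ for a small $\beta>0$,
and then interpolate linearly on a fine grid.
The result is close to $x$, and its slopes lie in $J$.
By convexity of $I$ it satisfies \eqref{eq:condition} at the grid points.
Since $D'\le K_1$, it satisfies \eqref{eq:condition} everywhere up to $K_1$ times the mesh.

It remains to find, for each $v\in J$, a rule not depending on $p$
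under which $\ln y$ has mean $v$ and whose divergence from $\nu$ is arbitrarily close to $I(v)$.
We truncate and tilt, as in the proof of Cram\'er's theorem \cite[Sect.~2.2]{DZ}.
Put $\psi_A(\lambda):=\ln\int_{[1/A,A]}y^\lambda\,\nu(\mathrm{d}y)$.
For large $A$ the concave function $\lambda v-\psi_A(\lambda)$ tends to $-\infty$ as $|\lambda|\to\infty$.
At its maximizer $\lambda$, the density $y^\lambda e^{-\psi_A(\lambda)}1_{[1/A,A]}(y)$
gives $\ln y$ mean $v$, and its divergence from $\nu$ equals the maximum.
As $A\to\infty$ these functions decrease to $\lambda v-\psi(\lambda)$.
Their superlevel sets are compact, so their maxima decrease to $I(v)$.
Proposition~\ref{prop:plans} now applies.

For the last statement of Theorem~\ref{thm:paths},
keep Step~2 and use the increments $e_{i/\sigma}(p_{\sigma+i})$ during episodes.
This is a CTM.
By Lemma~\ref{lem:p}(a) and \eqref{eq:e} it follows a path within $\gamma$ of $D$.
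Let $\gamma\to0$ as in Step~5.

\section{Proofs of Theorems~\ref{thm:CUSUM} and~\ref{thm:CAO}}
\label{app:efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:CUSUM}]
  Applying Lemma~\ref{lem:budget} to an average shows that its bound in probability
  holds simultaneously for polynomially many variables.

  (a) Take $t\in(0,t_h)$ and apply this observation to all $S_j/S_i$ with $i<j\le N+\lfloor tN\rfloor$.
  As $D(t)<h$, with probability tending to $1$ none of them reaches $e^{hN}$.

  (b) Put $T:=t_h+\epsilon$ and $s_0:=T-D(T)/K_1>0$.
  Let $x$ have slope $-K_0$ on $[0,s_0]$ and slope $K_1$ on $[s_0,T]$.
  The left-hand side of \eqref{eq:condition} is $K_1(t-s_0)^+$.
  It is convex and agrees with the concave function $D$ at $0$ and $T$,
  so \eqref{eq:condition} holds.
  Since $x(T)-x(s_0)=D(T)>h$, a process following $x$ raises an alarm by time $(1+T)N$
  with probability tending to $1$.

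  (c) Put $d:=t_{h_2}-t_{h_1}$.
  Strict concavity of $D$ gives $h_2-h_1<K_1d$.
  As $|\psi(\lambda)|/(1-\lambda)\to K_1$ when $\lambda\uparrow1$,
  we can choose $\lambda\in(0,1)$ and then $\epsilon\in(0,h_1/K_1)$ such that
  \begin{equation}\label{eq:two}
    (1-\lambda)h_1+\lambda h_2+(d-2\epsilon)|\psi(\lambda)|>h_2+K_1\epsilon.
  \end{equation}
  Consider, for indices up to $N+\lfloor(t_{h_2}+\epsilon)N\rfloor$, the variables
  \[
    \frac{S_j}{S_i}\frac{S_{j'}}{S_{i'}}\quad(i<j\le i'<j'),
    \qquad
    \frac{S_j}{S_i}\left(\frac{S_{j'}}{S_j}\right)^{\lambda}e^{-(j'-j)\psi(\lambda)}\quad(i<j\le j').
  \]
  All have mean $1$ under randomness.
  So their logarithms are simultaneously at most $N(h_2+K_1\epsilon)+o_P(N)$.

  Suppose the event in (c) happens, and let $j\le j'$ be the two alarm times.
  By (a) we may assume $j'-j\ge(d-2\epsilon)N$.
  Let $i'$ minimize $S$ over $\{0,\dots,j'-1\}$.
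  If $i'\ge j$, a variable of the first kind has logarithm at least $(h_1+h_2)N$.
  If $i'<j$, then $i:=i'$ also minimizes $S$ over $\{0,\dots,j-1\}$.
  The logarithm of the corresponding variable of the second kind is
  \[
    (1-\lambda)\ln\frac{S_j}{S_i}+\lambda\ln\frac{S_{j'}}{S_i}+(j'-j)|\psi(\lambda)|,
  \]
  which is at least $N$ times the left-hand side of \eqref{eq:two}.
  Both cases have probability tending to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CAO}]
  If $L$ takes the values $l_1>\dots>l_k$, put $c_0:=0$ and $c_j:=Q_0(L\ge l_j)$.
  Then $f=l_j$ on $(c_{j-1},c_j]$,
  and $g_s=(1+s)l_j/(1+sl_j)$ on $(G_s(c_{j-1}),G_s(c_j)]$.
  For $s>0$ and $0<j<k$ we have $c_j<G_s(c_j)<1$.
  In particular,
  \begin{equation}\label{eq:nonconstant}
    \text{$g_s$ is not constant on $(c_{k-1},1]$, although $f$ is.}
  \end{equation}

  (a) Let $s>0$, and let $\lambda\in[0,1]$ attain the supremum defining $I(v^\circ(s))$. Then
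  \[
    D'(s)-I(v^\circ(s))=\int_0^1g_s\ln\frac{g_s}{f^\lambda e^{-\psi(\lambda)}}\ge0,
  \]
  with equality only if $g_s$ is proportional to $f^\lambda$.
  If $L$ takes finitely many values, this is excluded by \eqref{eq:nonconstant}.
  If $L$ is unbounded, it is excluded because $g_s$ is bounded and not constant,
  whereas $f^\lambda$ is unbounded or constant.
  Define $x'(s)\in[-K_0,K_1]$ by $I(x'(s))=D'(s)$.
  Then $x'(s)>v^\circ(s)$, and Theorem~\ref{thm:paths} applies.

  (b) Perfect validity forces the betting function at step $n$
  to take only the values $l_1$ and $l_2$, up to null sets.
  Since it integrates to $1$, it equals $l_1$ on a set of measure $c_1$.
  This also holds $\P_N$-a.s., by absolute continuity.
  Let $a$ be the number of earlier scores equal to $l_1$.
  Given the past, a post-change $p_n$ is uniform on $[0,(a+1)/n]$ with probability $Q_1(L=l_1)$,
  and uniform on $[a/n,1]$ otherwise.
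  So its conditional density is within $o_P(1)$ of $g_{(n-N)/N}$ in $L^1$,
  uniformly in $N<n\le(1+T)N$.
  As $g_{(n-N)/N}$ is nonincreasing, the conditional probability of $X_n=l_1$
  is at most $\int_0^{c_1}g_{(n-N)/N}+o_P(1)$.
  Hence the conditional mean of $\ln X_n$ is at most $v^\circ((n-N)/N)+o_P(1)$.
  Sum over $n$ and apply the Hoeffding--Azuma inequality.

  (c) For $j=1,2$ put
  \[
    b_j(s):=\frac{(1+s)l_j}{1+sl_j}\,\frac{\ln(l_j/l_{j+1})}{l_j-l_{j+1}}.
  \]
  The ratio $b_1/b_2$ is strictly monotone in $s$.
  So we can choose a small $s_0\in(0,t_0)$ such that $b_1(s_0)\ne b_2(s_0)$
  and $G_{s_0}(c_{j-1})<c_j<G_{s_0}(c_j)$ for $j=1,2$.
  Obtain $\tilde f$ from $f$ by moving its jump at $c_1$ by $\alpha/(l_1-l_2)$
  and its jump at $c_2$ by $-\alpha/(l_2-l_3)$.
  Then $\int\tilde f=1$.
  For small $\alpha$ of the appropriate sign and $s$ near $s_0$,
  \[
    \int_0^1g_s\ln\tilde f-v^\circ(s)=\alpha\bigl(b_1(s)-b_2(s)\bigr)>0.
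  \]
  Both $y=f(p)$ and $y=\tilde f(p)$ define fair rules.
  For $f$, the data-processing inequality gives $\KL(\rho_s\|\nu)\le D'(s)$,
  and this is strict at $s_0$ by \eqref{eq:nonconstant}.
  By continuity it remains true for $\tilde f$ when $\alpha$ is small and $s$ is near $s_0$.

  Use $\tilde f$ on a short interval around $s_0$ and $f$ elsewhere.
  The cost of this plan is at most $D$.
  It is positive for all $t>0$, since $\KL(\rho_s\|\nu)\to K_1$ as $s\to0$.
  So the plan is of type (B), and Proposition~\ref{prop:plans} gives the required CTM.
\end{proof}

\end{document}
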